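\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\spr}[1]{\langle #1\rangle}
\newcommand{\xD}{x^\dagger}
\newcommand{\yd}{y^\delta}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PW}{\mathit{PW}}
\newcommand{\eps}{\varepsilon}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\re}{Re}

\title{A Sharp Sobolev Threshold for Generic Local Convergence of Gradient Methods in Full-Data Deautoconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

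\begin{document}
\maketitle

\begin{abstract}
Hubmer and Ramlau analysed Nesterov's method for ill-posed problems with a locally convex residual functional and applied their theory to periodic auto-convolution. We ask how far their conclusions extend to auto-convolution on an interval, as a map from $L^2(0,1)$ to $L^2(0,2)$. Throughout, the step size obeys an explicit bound. For a generic solution in $H^s(0,1)$, $0\le s<1$, every neighbourhood of the solution contains an open set of initial guesses from which Landweber's and Nesterov's iterations fail, even weakly and for every stopping rule. This lower bound on the smoothness is sharp. If the solution is absolutely continuous and does not vanish at both endpoints, we prove a weak tangential cone condition, although convexity may fail on every ball. For such solutions, Landweber iteration and Nesterov's method with damping parameter $\alpha\ge7$, stopped by the discrepancy principle with a large enough constant, converge locally in norm. The latter stops after $O(\delta^{-1})$ steps.

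\medskip
\noindent\textbf{AMS:} 65J15, 65J20, 47J06, 45G10
\end{abstract}

\section{Introduction}

We study the recovery of a function $\xD\neq0$ from its auto-convolution $y=F(\xD)$, where
\begin{equation}\label{F}
F:L^2(0,1)\to L^2(0,2)\,,\qquad F(x)(s)=(x*x)(s)=\int x(s-t)x(t)\,dt\,,
\end{equation}
and functions are extended by zero. The spaces may consist of real-valued or of complex-valued functions; in both cases they are regarded as real Hilbert spaces. The only solutions of $F(x)=y$ are $\pm\xD$, and the available data $\yd$ satisfy $\norm{y-\yd}\le\delta$. Equations of this type are ill-posed and occur in spectroscopy and laser optics \cite{GH,Gerth,ABHS}.

The cheapest iterative methods use only the gradient of $\Phi^\delta(x)=\frac12\norm{F(x)-\yd}^2$. They have the form
\begin{equation}\label{iter}
z_k=x_k+\lambda_k(x_k-x_{k-1})\,,\qquad x_{k+1}=z_k-\omega\nabla\Phi^\delta(z_k)\,,\qquad x_{-1}=x_0\,.
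\end{equation}
The choice $\lambda_k=0$ is \emph{Landweber iteration}, and $\lambda_k=\frac{k-1}{k+\alpha-1}$ with $\alpha\ge3$ is \emph{Nesterov's method} \cite{Nesterov}. The \emph{discrepancy principle} stops at the first index $k_*$ with $\norm{F(x_{k_*})-\yd}\le\tau\delta$.

The classical analysis of Landweber iteration \cite{HNS} rests on the tangential cone condition, which for \eqref{F} would require
\begin{equation}\label{tcc}
\norm{h*h}\le\eta\,\norm{2\xD*h+h*h}
\end{equation}
for small $h$ and some $\eta<\frac12$. Rapidly oscillating $h$ show that this fails for every $\eta<1$. The lack of usable nonlinearity conditions for auto-convolution is discussed by B\"urger and Hofmann \cite{BH}. Scherzer \cite{Scherzer} and Kindermann \cite{Kindermann} developed general theories that cover the weak tangential cone condition
\begin{equation}\label{wtcc}
\spr{F(x)-y-F'(x)(x-\xD),F(x)-y}\le\eta\,\norm{F(x)-y}^2\,,\qquad \eta<1\,,
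\end{equation}
but to our knowledge \eqref{wtcc} has not been verified for \eqref{F} near any $\xD\ne0$. Existing convergence results concern other methods. Among them are Tikhonov regularization \cite{ABHS,BFH}, the TIGRA algorithm under a source condition \cite{Ramlau}, and Volterra-type methods for data on $(0,1)$, which need a smooth solution with $\xD(0)\ne0$ \cite{Janno,DL}.

Hubmer and Ramlau \cite{HR} took a different route. Assuming that $\Phi^0$ is convex near the solution, they proved weak subsequential convergence of a projected version of Nesterov's method with $\alpha>3$, and the bound $k_*=O(\delta^{-1})$ for a suitable stopping rule. They applied this to the \emph{periodic} auto-convolution of a trigonometric polynomial, where the Fourier modes decouple. In one of their experiments, Nesterov's method also left a region in which Landweber iteration stalled. This raises the question whether such results extend to \eqref{F} and to general solutions. We prove the following.

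\begin{itemize}
\item If $\xD$ is absolutely continuous and $(\xD(0),\xD(1))\neq(0,0)$, then near $\xD$ condition \eqref{tcc} holds with $\eta=\sqrt7$ and \eqref{wtcc} holds with $\eta=(\sqrt7-1)/2$ (Theorem~\ref{thm_cone}). Convexity already fails for $\xD\equiv1$.
\item For these solutions, Landweber iteration and Nesterov's method with $\alpha\ge7$ are locally and strongly convergent regularization methods (Theorem~\ref{thm_conv}).
\item For generic $\xD$ in $H^s(0,1)$, $0\le s<1$, or in $H_0^1(0,1)$, both methods are trapped away from the solutions for open sets of initial guesses arbitrarily close to $\xD$. This holds for every $\alpha\geq3$ (Theorem~\ref{thm_trap} and Proposition~\ref{prop_generic}).
\end{itemize}
Hence $s=1$ is the exact threshold for generic local convergence (Corollary~\ref{cor_threshold}). Genericity is meant in the sense of Baire. All statements about \eqref{iter} assume the step size bound \eqref{step} below. As in the experiments of \cite{HR}, no projection is used.

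The traps arise from changing the sign of an isolated part of the spectrum. The same device is used to prove instability of phase retrieval \cite{CCD,AG}. For a discrete auto-convolution problem with a different misfit, non-optimal local minima were observed numerically in \cite{FS}.

\section{Convexity and Nonlinearity Conditions}

For $x\in L^2(0,1)$ and $w\in L^2(0,2)$ we put
\[
\hat x(\xi)=\int_0^1x(t)e^{i\xi(2t-1)}\,dt\,,\qquad \hat w(\xi)=\int_0^2w(s)e^{i\xi(2s-2)}\,ds\,,\qquad a=\widehat{\xD}\,.
\]
Both transforms multiply $L^2$ norms by $\sqrt\pi$, and $\widehat{x*v}=\hat x\hat v$. Consequently,
\begin{equation}\label{basic}
\norm{x*v}\le\norm{\hat x}_\infty\norm v\le\norm x\norm v\,,\quad
\norm{x*v}^2\le\norm{x*x}\norm{v*v}\,,\quad\norm{\hat w}_\infty\le\sqrt2\norm w\,.
\end{equation}
The functions $\hat x$ lie in the Paley--Wiener space $\PW$ of entire functions of exponential type at most $1$ that are square integrable on $\R$. In particular, $\hat x^2=a^2$ forces $x=\pm\xD$.

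We use the following standard facts \cite{Boas}. The space $\PW$ is closed under taking real and imaginary parts on $\R$. Weak convergence in $\PW$ implies locally uniform convergence. Bernstein's inequality $\norm{f'}_p\le\norm f_p$ holds for $2\le p\le\infty$. Finally, $\int e^{\pm2i\xi}f_1f_2\,d\xi=0$ for $f_1,f_2\in\PW$, because the convolution of two functions in $L^2(-1,1)$ vanishes at $\pm2$. The last fact gives, for $|\zeta|=1$ and $b_\pm\in\mathbb C$,
\begin{equation}\label{edge}
\norm{\re(\zeta e^{\pm i\xi}f)}^2=\tfrac12\norm f^2\,,\qquad
\norm{(b_+e^{i\xi}+b_-e^{-i\xi})f}^2=(|b_+|^2+|b_-|^2)\norm f^2\,.
\end{equation}

\begin{assumption}\label{ass}
The solution $\xD$ is absolutely continuous on $[0,1]$, and at least one of $\xD(0)$, $\xD(1)$ is non-zero.
\end{assumption}

Under this assumption, integration by parts and the Riemann--Lebesgue lemma give
\begin{equation}\label{asym}
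\xi a(\xi)=a_0(\xi)+o(1)\quad(|\xi|\to\infty)\,,\qquad a_0=b_+e^{i\xi}+b_-e^{-i\xi}\,,
\end{equation}
where from now on $b_+=\xD(1)/(2i)$, $b_-=-\xD(0)/(2i)$ and $b^2=|b_+|^2+|b_-|^2>0$.

Fix a real function $\chi\in C_c^\infty(0,1)$ with integral $1$ that is symmetric about $\frac12$, and let
\begin{equation}\label{packet}
\chi_N(t)=\chi(t)\cos(N(2t-1))\,.
\end{equation}
Its transform is $\frac12(\hat\chi(\xi-N)+\hat\chi(\xi+N))$, and $\hat\chi$ decays rapidly. We first show that the convexity assumption of \cite{HR} is not available.

\begin{proposition}
If $\xD$ is absolutely continuous and $\xD(0)\xD(1)\ne0$, then $\Phi^0$ is not convex on any ball.
\end{proposition}
\begin{proof}
Every ball contains some $x\in C_c^\infty(0,1)$. By Plancherel's identity,
\[
(\Phi^0)''(x)(v,v)=4\norm{x*v}^2+2\spr{x*x-y,v*v}\le6\norm{x*v}^2-2\spr{y,v*v}\,.
\]
Let $v$ be $\chi_N$, or the same function with the cosine replaced by a sine. Then $\norm{x*v}=O(N^{-2})$, and $\hat v$ is real or purely imaginary, respectively. By \eqref{asym},
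\[
N^2\int\bar a^2\hat v^2=\int\bar a_0^2\hat v^2+o(1)=\pm2\,\overline{b_+b_-}\,\norm{\hat v}^2+o(1)\,.
\]
In the real case one of the two choices has a positive limit. In the complex case this is achieved by multiplying $v$ by a unimodular constant. The second derivative is then negative for large $N$.
\end{proof}

Our substitute for convexity is a bound on the angle between $\xD*h$ and $h*h$. If $h$ could be any function on the line, one could take $\hat h=-2a$ on a high frequency band and $\hat h=0$ elsewhere, and the two vectors would be opposite. However, the frequencies $\pm1$ of $a_0$ lie on the edge of the spectrum allowed in $\PW$, and this prevents such a cancellation. To reach \eqref{wtcc}, the squared cosine has to be pushed below $8/9$, for which we use the following identity.

\begin{lemma}\label{lem_poly}
Let $\nu(t_2,t_3)=1-\frac1{40}(t_2^2+6t_2t_3+t_3^2)$ and
\[
\varphi(t)=\frac{91+37t-11t^2+6t^3}{100}\,,\qquad
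\psi(t)=\frac{-120+46t+780t^2-265t^3-705t^4+234t^5}{60000}\,.
\]
If $t_1+t_2+t_3=1$, then
\begin{equation}\label{poly}
\sum_{\rm cyclic}\big(\varphi(t_1)\nu(t_2,t_3)+\psi(t_1)\big)=3\,.
\end{equation}
Moreover, $\frac12(\varphi(t)^2+\varphi(-t)^2)\le0.91^2$ and $|\psi(t)|\le0.003$ for $|t|\le1$.
\end{lemma}
\begin{proof}
The sum is a symmetric polynomial of degree at most five. On the given plane it is therefore a linear combination of $1,e_2,e_2^2,e_3,e_2e_3$, where $e_2,e_3$ are the elementary symmetric polynomials. Such a combination is determined by its values at
\[
(1,0,0)\,,\quad(\tfrac12,\tfrac12,0)\,,\quad(2,-1,0)\,,\quad(1,1,-1)\,,\quad(\tfrac13,\tfrac13,\tfrac13)\,,
\]
since $e_2$ takes five different values there and $e_3$ vanishes exactly at the first three points. At these points, $\sum\varphi\nu-3$ and $-\sum\psi$ both take the values $0.0045$, $0.0010625$, $0.05$, $0.002$ and $2/1125$. This proves \eqref{poly}.

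With $u=t^2$ we have $\frac12(\varphi(t)^2+\varphi(-t)^2)=(0.91-0.11u)^2+u(0.37+0.06u)^2$. This is convex on $[0,1]$, with endpoint values $0.8281$ and $0.8249$. The bound on $\psi$ follows from $|120-780u+705u^2|\le120$ and $|46-265u+234u^2|\le46$.
\end{proof}

\begin{proposition}\label{prop_angle}
Let Assumption~\ref{ass} hold. Let $0\neq h_n\to0$ in $L^2(0,1)$, and suppose that $\norm{\xD*h_n}/\norm{h_n*h_n}$ is bounded above and away from zero. Then
\[
\limsup_{n\to\infty}\frac{\spr{\xD*h_n,h_n*h_n}^2}{\norm{\xD*h_n}^2\norm{h_n*h_n}^2}\le\min\Big\{0.857\,,\ \frac{(|b_+|+|b_-|)^2}{2b^2}\Big\}\,.
\]
\end{proposition}
\begin{proof}
We pass to subsequences without further mention. Put $f_n=\hat h_n$, $\beta_n=\norm{f_n^2}$ and $g_n(\xi)=(f_n(\xi)-f_n(0))/\xi\in\PW$.

\emph{Step 1: the linear part.} The operator $\mathcal A(c,u)=a\cdot(c+\xi u)$ from $\mathbb C\times\PW$ to $L^2(\R)$ is bounded and injective. If $(c_n,u_n)\rightharpoonup0$, then $\mathcal A(c_n,u_n)-a_0u_n\to0$ by \eqref{asym}, and $\norm{a_0u_n}=b\norm{u_n}$ by \eqref{edge}. Hence $\mathcal A$ is bounded below: unit vectors whose images tend to zero would converge weakly to zero, which contradicts $b>0$.

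Since $af_n=\mathcal A(f_n(0),g_n)$, we obtain $|f_n(0)|+\norm{g_n}=O(\beta_n)$. Let $(c,g)$ be the weak limit of $(f_n(0),g_n)/\beta_n$, and put $u_n=g_n/\beta_n-g$ and $\Gamma=\lim\norm{u_n}$. Then
\begin{equation}\label{lin}
af_n/\beta_n=\mathcal A(c,g)+a_0u_n+o(1)\,,\qquad\lim\norm{af_n}/\beta_n\ge b\,\Gamma\,.
\end{equation}

\emph{Step 2: two cubic forms.} Consider a product of two derivatives, of order zero or higher, of $f_n$ or $\bar f_n$, divided by $\beta_n$. It is bounded in $L^2$ by the inequalities of H\"older and Bernstein. It tends to zero locally uniformly, since $f_n^{(j)}/\beta_n$ is locally bounded and $\norm{f_n^{(k)}}_\infty\to0$. So it tends to zero weakly. When integrating against such products, we may therefore replace $g_n/\beta_n$ and its derivatives by $u_n$ and its derivatives.

Furthermore, $\bar g_nf_n-g_n\bar f_n=\bar g_nf_n(0)-g_n\overline{f_n(0)}$ has norm $O(\beta_n^2)$, and $\norm{f_n}\to0$. Thus we may define
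\[
T_\pm=\lim\beta_n^{-2}\int e^{\mp i\xi}\,\bar g_nf_n^2=\lim\beta_n^{-2}\int e^{\mp i\xi}g_n|f_n|^2=\lim\beta_n^{-1}\int e^{\mp i\xi}u_n|f_n|^2\,.
\]
By \eqref{lin}, and by \eqref{edge} applied to the last expression,
\begin{equation}\label{T1}
\beta_n^{-2}\int\overline{af_n}\,f_n^2\to\bar b_+T_++\bar b_-T_-\,,\qquad|T_\pm|\le\Gamma/\sqrt2\,.
\end{equation}
Together with \eqref{lin}, this gives the second bound in the assertion.

\emph{Step 3: reduction to real functions.} Choose $|\zeta|=1$ and $\vartheta\in\R$ with $\zeta e^{\mp i\vartheta}T_\pm=|T_\pm|$. Dropping the index $n$, split into real and imaginary parts:
\[
\zeta f=p+iq\,,\qquad\zeta g_n=P+iQ\,,\qquad\zeta u=\tilde P+i\tilde Q\,.
\]
Then
\begin{equation}\label{sum}
|T_+|+|T_-|=2\lim\beta^{-2}\int\cos(\xi+\vartheta)\,P\,(p^2+q^2)\,.
\end{equation}
Since $Pq-Qp=Pq(0)-Qp(0)$ has norm $O(\beta^2)$, Step 2 and \eqref{edge} yield
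\begin{equation}\label{qpart}
\beta^{-2}\int\cos(\xi+\vartheta)\,Pq^2\le\frac{\norm{\tilde Q}\norm{pq}}{\sqrt2\,\beta}+o(1)\,.
\end{equation}

\emph{Step 4: the real cubic form.} Let $D=-i\,d/d\xi$, and define a linear functional on polynomials by
\[
\Lambda(t_1^jt_2^kt_3^l)=\beta^{-2}\int e^{-i(\xi+\vartheta)}\,D^jP\;D^kp\;D^lp\,.
\]
Integration by parts shows that $\Lambda$ vanishes on multiples of $t_1+t_2+t_3-1$. It is symmetric in $t_2$ and $t_3$. From $p=p(0)+\xi P$ we get $\norm{D^kp-\xi D^kP}_\infty=O(\beta)$, and so $\norm{D^jP\,D^kp-D^kP\,D^jp}=O(\beta^2)$. As $\norm{D^lp}\to0$, the value of $\Lambda$ on a fixed polynomial changes only by $o(1)$ under any permutation of the variables. Lemma~\ref{lem_poly} and Step 2 now give
\[
\Lambda(1)=\beta^{-1}\int e^{-i(\xi+\vartheta)}\Big(\varphi(D)\tilde P\cdot\big(p^2+\tfrac1{20}E\big)+\psi(D)\tilde P\cdot p^2\Big)+o(1)\,,
\]
where $E=pp''+3p'^2$. Integration by parts and Bernstein's inequality in $L^4$ show that
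\[
\int p^2E=\int(p^3p')'=0\,,\qquad\int E^2=7\int p'^4+\int p^2p''^2\le8\int p^4\,.
\]
Hence $\norm{p^2+E/20}^2\le1.02\,\norm{p^2}^2$. Because $\tilde P$ is real, the modulus of its spectrum is even. Therefore $\norm{\varphi(D)\tilde P}\le0.91\norm{\tilde P}$, and also $\norm{\psi(D)\tilde P}\le0.003\norm{\tilde P}$. Taking real parts and using \eqref{edge}, we find
\begin{equation}\label{ppart}
\beta^{-2}\int\cos(\xi+\vartheta)\,Pp^2\le c_0\frac{\norm{\tilde P}\norm{p^2}}{\sqrt2\,\beta}+o(1)\,,\qquad c_0=0.9221>0.91\sqrt{1.02}+0.003\,.
\end{equation}

\emph{Step 5: conclusion.} We have $\norm{p^2}^2+2\norm{pq}^2\le\beta^2$ and $c_0\ge1/\sqrt2$. So \eqref{sum}--\eqref{ppart} and the Cauchy--Schwarz inequality give $|T_+|+|T_-|\le\sqrt2c_0\Gamma$. Combined with $|T_\pm|\le\Gamma/\sqrt2$, this implies
\[
|T_+|^2+|T_-|^2\le\tfrac12\big(1+(2c_0-1)^2\big)\Gamma^2\le0.857\,\Gamma^2\,.
\]
The first bound in the assertion now follows from \eqref{lin} and \eqref{T1}.
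\end{proof}

This leads to the first main result.

\begin{theorem}\label{thm_cone}
Let Assumption~\ref{ass} hold and let $\kappa=\sqrt7$. There is a $\rho>0$ such that all $x=\xD+h$ with $\norm h\le\rho$ satisfy
\begin{gather}
\max\{\norm{F'(\xD)h},\norm{h*h}\}\le\kappa\,\norm{F(x)-y}\,,\label{cone1}\\
\spr{F'(x)h,F(x)-y}\ge\tfrac{3-\kappa}2\,\norm{F(x)-y}^2\,.\label{cone2}
\end{gather}
In particular, \eqref{wtcc} holds with $\eta=(\kappa-1)/2<1$. If one of $|\xD(0)|$, $|\xD(1)|$ is at least four times the other, the same is true with $\kappa=1.95$.
\end{theorem}
\begin{proof}
Let $A=2\xD*h$, $B=h*h$ and $R=F(x)-y=A+B$. Then
\[
\spr{F'(x)h,R}=\spr{A+2B,R}=\tfrac32\norm R^2+\tfrac12(\norm B^2-\norm A^2)\,.
\]
It therefore suffices to show
\begin{equation}\label{AB}
\kappa\norm R\ge\max\{\norm A,\norm B\}\,,\qquad\kappa\norm R^2\ge\big|\norm A^2-\norm B^2\big|\,.
\end{equation}
If one of $\norm A$, $\norm B$ is at least ten times the other, this follows from the triangle inequality. Otherwise let $c^2=1-\kappa^{-2}$. This number exceeds the bound in Proposition~\ref{prop_angle}, which is at most $0.857<6/7$ in general and at most $25/34$ in the special case. Hence $|\spr{A,B}|\le c\norm A\norm B$ if $\rho$ is small. So $\norm R^2\ge\norm A^2+\norm B^2-2c\norm A\norm B$, and both parts of \eqref{AB} follow by completing squares.
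\end{proof}

\section{Convergence Analysis I: Solutions with a Non-Zero Boundary Value}

For the rest of the paper, the step size satisfies
\begin{equation}\label{step}
0<4\omega\norm a_\infty^2<1\,.
\end{equation}
For example, $4\omega\norm{\xD}_{L^1}^2<1$ is sufficient. From now on the letters $f$ and $g$ have a new meaning:
\[
r(x)=\norm{F(x)-\yd}\,,\quad f=\omega r^2\,,\quad f_k=f(x_k)\,,\quad g_k=\omega\nabla\Phi^\delta(z_k)\,,\quad v_k=z_k-x_k\,.
\]
Constants $C$ depend only on $\xD$, $\omega$ and $\alpha$. The next lemma does not need Assumption~\ref{ass}.

\begin{lemma}\label{lem_step}
For all $x$ we have
\begin{equation}\label{semi}
f(x)\ge f(z_k)+2\spr{g_k,x-z_k}-2\omega r(z_k)\norm{x-z_k}^2\,.
\end{equation}
There is a $\theta>0$ such that, wherever $r+\delta$ is small enough, $\omega\norm{(\Phi^\delta)''}\le1-\theta$ and $\norm{F'}+\norm{(\Phi^\delta)'''}\le C$. If $r(z_k)+\delta$ is small enough, then
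\begin{gather}
f_{k+1}\le f(z_k)-(1+\theta)\norm{g_k}^2\,,\label{descent}\\
f_{k+1}+\norm{x_{k+1}-x_k}^2+\theta\norm{g_k}^2\le f_k+(1+2\omega r(z_k))\norm{v_k}^2\,.\label{mech}
\end{gather}
\end{lemma}
\begin{proof}
Inequality \eqref{semi} follows from the convexity of $\norm\cdot^2$ and from $F(z+v)-F(z)=F'(z)v+v*v$. By \eqref{basic},
\[
\norm{(\Phi^\delta)''(x)}\le4\norm{\hat x}_\infty^2+2r(x)\,,\qquad\norm{\hat x}_\infty^2\le\norm a_\infty^2+\sqrt2\,(r(x)+\delta)\,,
\]
and the other two derivatives are bounded by $C\norm{\hat x}_\infty$. With \eqref{step} this gives the derivative bounds. Since $\norm{g_k}\le Cr(z_k)$, they hold on the segment from $z_k$ to $x_{k+1}$, and Taylor's formula gives \eqref{descent}. Finally, expand $\norm{x_{k+1}-x_k}^2=\norm{v_k-g_k}^2$ and use \eqref{descent} and \eqref{semi} with $x=x_k$.
\end{proof}

Now let Assumption~\ref{ass} hold and fix $0<\gamma<3-\kappa$. For Nesterov's method we also require $\mu:=\gamma-\frac2{\alpha-1}>0$. This is possible if $\alpha\ge7$, and for all $\alpha\ge3$ if $\kappa=1.95$. By \eqref{cone1}, $\norm{F'(x)(x-\xD)}\le(1+\kappa)\norm{F(x)-y}$. So \eqref{cone2} and Young's inequality give
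\begin{equation}\label{star}
2\spr{g_k,z_k-\xD}\ge\gamma f(z_k)-C_0\omega\delta^2\qquad\text{if }\norm{z_k-\xD}\le\rho\,,
\end{equation}
where $C_0$ depends only on $\kappa$ and $\gamma$.

For Nesterov's method we adapt the energies of Attouch and Peypouquet \cite{AP}, which also underlie \cite{HR}. The threshold $\alpha>1+2/\gamma$ is known from the convex theory \cite{ADR}. Put
\begin{gather*}
t_k=\tfrac{k+\alpha-1}{\alpha-1}\,,\qquad w_k=x_k+t_kv_k\,,\qquad m_k=t_k^2\norm{v_k}^2\,,\\
E_k=t_k(t_k-1)f_k+\norm{w_k-\xD}^2\,,\qquad V_k=(t_k-1)^2f_k+m_k\,,\qquad H_k=E_k+\tfrac\mu2V_k\,.
\end{gather*}
From \eqref{iter} one obtains $w_{k+1}=w_k-t_kg_k$ and $m_{k+1}=(t_k-1)^2\norm{x_{k+1}-x_k}^2$.

\begin{proposition}
Let Assumption~\ref{ass} hold and let $\mu>0$. There are $k_0$ and $\eps_0>0$ such that, for $k\ge k_0$ and $H_k,\delta\le\eps_0$,
\begin{equation}\label{energy}
H_{k+1}+\frac\mu2t_kf_{k+1}+\frac\mu4\frac{m_k}{t_k}\le H_k+C_0\omega t_k\delta^2\,.
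\end{equation}
\end{proposition}
\begin{proof}
Choose $k_0$ such that $t_k\ge2$ and $(1+\theta)(t_k-1)\ge t_k$ for $k\ge k_0$. For small $H_k$, the definitions give
\begin{equation}\label{small}
\norm{x_k-\xD}+\norm{z_k-\xD}+t_kr(x_k)+t_kr(z_k)\le C\sqrt{H_k}\,.
\end{equation}
Thus Lemma~\ref{lem_step} and \eqref{star} apply. In the expansion
\[
\norm{w_{k+1}-\xD}^2=\norm{w_k-\xD}^2-2t_k\spr{g_k,z_k-\xD}-2t_k(t_k-1)\spr{g_k,v_k}+t_k^2\norm{g_k}^2
\]
we use \eqref{star}, then \eqref{semi} with $x=x_k$, and then \eqref{descent}. The result is
\[
\norm{w_{k+1}-\xD}^2+t_k(t_k-1+\gamma)f_{k+1}\le E_k+2\omega r(z_k)m_k+C_0\omega t_k\delta^2\,.
\]
The left-hand side is at least $E_{k+1}+\mu t_kf_{k+1}$. Next, multiply \eqref{mech} by $(t_k-1)^2$ and use $(t_{k+1}-1)^2-(t_k-1)^2\le t_k$. This gives
\[
V_{k+1}+m_k/t_k\le V_k+t_kf_{k+1}+2\omega r(z_k)m_k\,.
\]
Add $\mu/2$ times this inequality to the previous one. By \eqref{small}, the terms containing $r(z_k)m_k$ are together at most $\mu m_k/(4t_k)$ if $\eps_0$ is small.
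\end{proof}

\begin{theorem}\label{thm_conv}
Let Assumption~\ref{ass} and \eqref{step} hold. Consider Landweber iteration, or Nesterov's method with $\alpha\ge7$. If one of $|\xD(0)|$, $|\xD(1)|$ is at least four times the other, any $\alpha\ge3$ is allowed. There are $\rho_0,\tau_0>0$ such that the following holds for $\norm{x_0-\xD}\le\rho_0$ and $\tau\ge\tau_0$.
\begin{enumerate}
\item For exact data, $\norm{x_k-\xD}\to0$.
\item For small $\delta>0$ the index $k_*$ is finite, and $\norm{x_{k_*}-\xD}\to0$ as $\delta\to0$.
\item We have $k_*=O(\delta^{-1})$ for Nesterov's method and $k_*=O(\delta^{-2})$ for Landweber iteration.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with Nesterov's method. Each iterate depends continuously on $(x_0,\yd)$ and equals $\xD$ at $(\xD,y)$. So $H_{k_0}$ and the errors up to index $k_0$ are as small as we like if $\rho_0$ and $\delta$ are small. Let $\tau_0^2=2C_0/\mu$. By \eqref{energy}, $H_k$ is non-increasing for $k_0\le k<k_*$. For these $k$, \eqref{small} gives $t_k\tau\delta\le C$, so $k_*=O(\delta^{-1})$. One more application of \eqref{energy} yields
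\begin{equation}\label{last}
H_{k_*}\le H_j+O(\delta)\,,\qquad k_0\le j\le k_*\,.
\end{equation}

Now let $\delta=0$ and $h_k=x_k-\xD$. Then $H_k$ is non-increasing for $k\ge k_0$, and $\sum(t_kf_k+m_k/t_k)<\infty$. It follows that $\sum t_kr(z_k)^2<\infty$, and that $t_k^2f_k+m_k\to0$ along a subsequence. Since $F'(\xD)$ is injective, \eqref{cone1} gives $h_k\rightharpoonup0$. To obtain norm convergence we estimate mixed terms, in the spirit of \cite{HNS,Kindermann}. By \eqref{basic} and \eqref{cone1},
\[
\norm{F'(z_i)h_k}\le\norm{F'(\xD)h_k}+2\norm{(z_i-\xD)*h_k}\le\kappa r(x_k)+2\kappa\sqrt{r(z_i)r(x_k)}\,.
\]
Hence $|\spr{g_i,h_k}|\le C(r(z_i)^2+r(x_k)^2)$. For $k_0\le j<k$ we obtain
\begin{equation}\label{strong}
\spr{w_k-\xD,h_k}\le\spr{w_j-\xD,h_k}+C\sum_{i\ge j}t_ir(z_i)^2+Cr(x_k)^2\sum_{i<k}t_i\,.
\end{equation}
Let $k\to\infty$ along the subsequence, and then $j\to\infty$. Since $\norm{w_k-x_k}^2=m_k$, this shows that $h_k\to0$ and $H_k\to0$ along the subsequence. By monotonicity $H_k\to0$, which proves the first claim.

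For the second claim, take a sequence of noise levels tending to zero. We may assume that $k_*$ is constant or tends to infinity. In the first case $x_{k_*}$ converges to an exact-data iterate which solves $F(x)=y$ and is close to $\xD$, so it equals $\xD$. In the second case, \eqref{last} bounds $\limsup H_{k_*}$ by the exact-data value of $H_j$ for every $j\geq k_0$. Thus $H_{k_*}\to0$.

For Landweber iteration, use $H_k=\norm{x_k-\xD}^2+f_k$ instead. By \eqref{descent} and \eqref{star}, $H_{k+1}+\gamma f_k\le H_k+C_0\omega\delta^2$ as long as $H_k$ is small. With $\tau_0^2=2C_0/\gamma$ we get $H_{k+1}+\frac\gamma2f_k\le H_k$ for $k<k_*$, and so $k_*=O(\delta^{-2})$. For exact data, $\sum f_k<\infty$, and $kf_k\to0$ along a subsequence. Inequality \eqref{strong} holds with $t_i=1$ and $w_k=z_k=x_k$, and the rest of the proof is unchanged.
\end{proof}

\section{Convergence Analysis II: Trapped Iterates}

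We now drop Assumption~\ref{ass} and let $\xD\ne0$ be arbitrary. To trap Nesterov's method, we have to show that momentum cannot carry it over a barrier. Inequality \eqref{mech} is not enough for this. If the residual stays positive, the factor $\lambda_k^2(1+2\omega r(z_k))$ eventually exceeds one.

In continuous time, the gradient correction in Nesterov's method corresponds to Hessian-driven damping, which dissipates a suitable energy even without convexity \cite{AABR}. The next lemma obtains a discrete counterpart from the fact that $\Phi^\delta$ is a polynomial of degree four.

\begin{lemma}\label{lem_noescape}
Let \eqref{step} hold. For Landweber iteration, and for Nesterov's method with any $\alpha\ge3$, there are $K_0,\bar r>0$ such that $r_0:=\norm{F(x_0)-y}+\delta\le\bar r$ implies
\[
\norm{F(x_k)-y}+\norm{x_{k+1}-x_k}\le K_0r_0\qquad\text{for all }k\ge0\,.
\]
\end{lemma}
\begin{proof}
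For Landweber iteration this follows from \eqref{descent}. For Nesterov's method, put $p_k=x_{k+1}-x_k$ and $W_k=f_k+\norm{p_{k-1}}^2$, so that $W_0\le\omega r_0^2$. We will choose a large integer $J$, then a large $K$, and then a small $\bar r$. The constants $C$ are independent of these choices. Let $M=Kr_0$, which we may assume to be positive. It suffices to show $W_k\le M^2$ for all $k$. Suppose that $n_*$ is the first index at which this fails.

\emph{Step 1: a good final index.} For $k<n_*$, \eqref{mech} gives $W_{k+1}+\theta\norm{g_k}^2\le(1+CM)W_k$. Take $\bar r$ so small that $(1+CM)^{2J}\le2$. Then $W_k\le2W_0$ for $k\le2J$, and $n_*>2J$ if $K^2\geq2\omega$. On the window $n_*-J\le k<n_*$ we have $W_k\ge M^2/2$ and $\sum\norm{g_k}^2\le CM^2$. So the window contains eleven consecutive indices $n-5,\dots,n+5$ at which $\norm{g_k}\le CM/\sqrt J$.

Define
\[
\eps_k=(1-\lambda_k)p_{k-1}\,,\quad s_k=g_k+g_{k-1}\,,\quad q_k=z_{k+1}-z_k\,,
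\]
and $\sigma_k=q_k+q_{k-1}$, $d_k=q_k-q_{k-1}$. From \eqref{iter},
\begin{equation}\label{rel}
p_k+g_k=\lambda_kp_{k-1}\,,\qquad\sigma_k=2p_k-g_{k-1}-\eps_{k+1}\,,\qquad d_k=g_{k-1}-2g_k-\eps_{k+1}\,.
\end{equation}
Below, all sums run over $J\le k\le n$, and $\norm\cdot_*$ is the corresponding $\ell^2$ norm. The symbol $\B$ denotes any quantity of modulus at most $C(r_0^2+M^2/\sqrt J+M^3)$. Within five steps of $k=J$, all vectors in \eqref{rel} are $O(r_0)$. Near $k=n$ they are $O(M)$, and $g_k,\eps_k$ are $O(M/\sqrt J)$. Hence the boundary terms of the summations by parts below are of type $\B$.

\emph{Step 2: the energy balance.} Write $\Phi=\Phi^\delta$ and $\bar z_k=z_k+d_k/2$, the midpoint of $z_{k-1}$ and $z_{k+1}$. Simpson's rule is exact for cubics, so
\[
\Phi(z_{k+1})-\Phi(z_{k-1})=\tfrac16\spr{\nabla\Phi(z_{k+1})+4\nabla\Phi(\bar z_k)+\nabla\Phi(z_{k-1}),\sigma_k}\,.
\]
The fourth derivative of $\Phi$ is constant, with $\Phi''''(v,v,v,v)=12\norm{v*v}^2$. Expanding about $\bar z_k$ and using $q_k=(\sigma_k+d_k)/2$, $q_{k-1}=(\sigma_k-d_k)/2$, we get
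\begin{align*}
\spr{\nabla\Phi(\bar z_k),\sigma_k}&=\spr{\nabla\Phi(z_k),\sigma_k}+\tfrac12\Phi''(\bar z_k)(\sigma_k,d_k)+O(M\norm{d_k}^2)\,,\\
\Phi''(\bar z_k)(\sigma_k,d_k)&=\spr{\nabla\Phi(z_{k+1})-\nabla\Phi(z_{k-1}),d_k}-\tfrac1{24}\Phi''''(\sigma_k,\sigma_k,\sigma_k,d_k)\,,\\
\tfrac1{24}\Phi''''(\sigma_k,\sigma_k,\sigma_k,d_k)&=\norm{q_k*q_k}^2-\norm{q_{k-1}*q_{k-1}}^2+O(M\norm{d_k}^2)\,.
\end{align*}
Insert these formulas, multiply by $\omega$ and sum. The quartic terms telescope. Since $\sigma_{k+1}-2\sigma_k+\sigma_{k-1}=d_{k+1}-d_{k-1}$, summation by parts gives
\begin{equation}\label{balance}
\tfrac12\big(f(z_{n+1})+f(z_n)\big)=\sum\spr{g_k,\sigma_k}+\tfrac16\sum\spr{g_{k+1}-g_{k-1},d_k}+O(M\norm d_*^2)+\B\,.
\end{equation}
By \eqref{semi} and \eqref{descent}, the left-hand side is at least $f_{n+1}+\B$. On the right we use \eqref{rel} together with
\begin{gather*}
2\spr{g_k,p_k}=\lambda_k^2\norm{p_{k-1}}^2-\norm{p_k}^2-\norm{g_k}^2\,,\qquad(1-\lambda_k^2)\norm{p_{k-1}}^2\ge\tfrac J\alpha\norm{\eps_k}^2\,,\\
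\sum\big(\norm{g_k}^2+\spr{g_k,g_{k-1}}\big)=\tfrac12\norm s_*^2+\B\,,\\
\sum\spr{g_{k+1}-g_{k-1},g_{k-1}-2g_k}=-\tfrac12\sum\norm{g_{k+1}-g_{k-1}}^2+\B\,.
\end{gather*}
This turns \eqref{balance} into
\begin{equation}\label{diss}
W_{n+1}+\tfrac J\alpha\norm\eps_*^2+\tfrac12\norm s_*^2\le C\norm g_*\norm\eps_*+CM(\norm g_*^2+\norm\eps_*^2)+\B\,.
\end{equation}

\emph{Step 3: control of $g$ by $s$.} Let $\Delta$ be the backward difference in $k$. The map $\nabla\Phi$ is cubic, so its fourth differences vanish along equally spaced points on a line. The points $z_{k-4},\dots,z_k$ differ from such points by $O(\bar d_k)$, where $\bar d_k=\sum_{i=1}^3\norm{d_{k-i}}$. We apply this to the quadratic and cubic Taylor terms of $\nabla\Phi$ at $z_k$, whose Lipschitz constant on the relevant set is $O(M)$. The result is
\[
\Delta^4g_k=\omega\Phi''(z_k)(d_{k-1}-2d_{k-2}+d_{k-3})+O(M\bar d_k)\,.
\]
On the other hand, $\Delta^4g_k=16g_k-15s_k+11s_{k-1}-5s_{k-2}+s_{k-3}$. Using $\omega\norm{\Phi''}\le1$ and \eqref{rel}, we obtain
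\[
16\norm g_*\le C\norm s_*+(4+CM)(3\norm g_*+\norm\eps_*)+C(r_0+M/\sqrt J)\,.
\]
For small $M$ this gives $\norm g_*^2\le C(\norm s_*^2+\norm\eps_*^2)+\B$.

By Young's inequality, the sums on the right of \eqref{diss} can now be absorbed on the left, provided that $J$ is large and $M$ is small. Hence $W_{n+1}\le C(K^{-2}+J^{-1/2}+M)M^2$. For suitable $J$, $K$ and $\bar r$, this contradicts $W_{n+1}\ge M^2/2$.
\end{proof}

\begin{definition}
We say that $\xD$ \emph{admits sign flips} if there are $x^{(j)}\to\xD$ in $L^2(0,1)$ and $\xi_j\in\R$ with $a(\xi_j)\ne0$ such that
\[
\frac{\widehat{x^{(j)}}(\xi_j)}{a(\xi_j)}\to-1\,,\qquad\frac{\norm{F(x^{(j)})-y}}{|a(\xi_j)|^2}\to0\,.
\]
\end{definition}

\begin{theorem}\label{thm_trap}
Let $\xD$ admit sign flips and let \eqref{step} hold. Consider Landweber iteration, or Nesterov's method with any $\alpha\ge3$. Every neighbourhood of $\xD$ contains a non-empty open set $U$ with the following property. There are a $\delta_0>0$ and a closed convex set $\mathcal W$ with
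\[
\inf_{x\in\mathcal W}\norm{F(x)-y}>0
\]
such that all iterates lie in $\mathcal W$ whenever $x_0\in U$ and $0\le\delta\le\delta_0$.

In particular, for any stopping rule, no weak cluster point of the stopped iterates as $\delta\to0$ is a solution. For each $\tau$, the discrepancy principle does not terminate once $\delta$ is small enough.
\end{theorem}
\begin{proof}
Choose $\xi_0$ with $|a(\xi_0)|=\norm a_\infty$. For large $j$ put
\[
\mathcal W=\Big\{x:\ \Big|\frac{\hat x(\xi_0)}{a(\xi_0)}-1\Big|\le\frac12\,,\ \ \Big|\frac{\hat x(\xi_j)}{a(\xi_j)}+1\Big|\le\frac12\Big\}\,.
\]
If $j$ is large enough, there are a small ball $U\subset\mathcal W$ around $x^{(j)}$ and a $\delta_0>0$ such that $r_0\le\bar r$ and $K_0r_0\le\frac14\min\{|a(\xi_j)|,|a(\xi_j)|^2\}$ for $x_0\in U$ and $\delta\le\delta_0$. Let $\xi\in\{\xi_0,\xi_j\}$ and $\zeta_k=\hat x_k(\xi)/a(\xi)$. Lemma~\ref{lem_noescape} and \eqref{basic} give $|\zeta_k^2-1|\le\frac12$ and $|\zeta_{k+1}-\zeta_k|\le\frac14$. The first inequality places $\zeta_k$ within distance $\frac12$ of $1$ or of $-1$. The second prevents it from passing from one of these discs to the other. Hence $x_k\in\mathcal W$ for all $k$.

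Suppose that $F(u_n)\to y$ for some $u_n\in\mathcal W$. Then $\hat u_n^2\to a^2$ uniformly on $\R$. The bound $|\hat u_n(\xi+i\eta)|\le\norm{\hat u_n}_\infty e^{|\eta|}$ for functions of exponential type \cite{Boas} and Montel's theorem give a locally uniformly convergent subsequence. Its limit is entire with square $a^2$, so it equals $a$ or $-a$. Both possibilities contradict the definition of $\mathcal W$. The last two statements follow because $\mathcal W$ is weakly closed and the infimum is positive.
\end{proof}

\section{Example Problems}

All our examples come from one computation with the functions \eqref{packet}. Let $\eps>0$ and
\begin{equation}\label{flip}
\xD=u+\eps\chi_N\,,\qquad x=u-\eps\chi_N\,,\qquad\eta_N(u)=|\hat u(N)|+\norm{u*\chi_N}\,.
\end{equation}
Then $F(x)-F(\xD)=-4\eps\,u*\chi_N$, and $\hat\chi_N(N)\to\frac12$. If $N\to\infty$ and $\eta_N(u)/\eps\to0$, it follows that
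\begin{equation}\label{flip2}
\frac{a(N)}\eps\to\frac12\,,\qquad\frac{\hat x(N)}{a(N)}\to-1\,,\qquad\frac{\norm{F(x)-F(\xD)}}{|a(N)|^2}\to0\,.
\end{equation}

\subsection{Example 1 - Weierstrass Functions}

\begin{proposition}
For $c,\sigma>0$ let
\[
\xD(t)=1+c\,\chi(t)\sum_{j=1}^\infty2^{-\sigma j}\cos(2^j(2t-1))\,.
\]
If $\sigma>1$, then Assumption~\ref{ass} holds. If $\sigma<1$, then $\xD$ admits sign flips.
\end{proposition}
\begin{proof}
For $\sigma>1$ the function is continuously differentiable, with boundary values $1$. For $\sigma<1$, apply \eqref{flip} with $N=2^j$, $\eps=cN^{-\sigma}$ and $u=\xD-\eps\chi_N$. On the set where $\big||\xi|-N\big|\le N/4$ we have $\hat u=O(1/N)$, since all other frequencies $\pm2^i$ are at distance at least $N/4$. Off this set, $\hat u$ is bounded and $\hat\chi_N$ has norm $O(1/N)$. Thus $\eta_N(u)=O(1/N)=o(\eps)$, and \eqref{flip2} applies.
\end{proof}

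For small $c$ these functions are positive and uniformly close to $1$. So neither positivity nor H\"older continuity of any order below one ensures local convergence.

\subsection{Example 2 - Generic Solutions}

\begin{proposition}\label{prop_generic}
The functions that admit sign flips form a residual subset of each of the following spaces: $H^s(0,1)$ with $0\le s<1$; $H_0^1(0,1)$; and the Fr\'echet space of functions in $C^\infty[0,1]$ that vanish to infinite order at both endpoints.
\end{proposition}
\begin{proof}
Let $G_j$ be the set of all $\xD$ for which there are $x$ and $\xi$ with
\[
\norm{x-\xD}<\frac1j\,,\qquad|\hat x(\xi)+a(\xi)|<\frac{|a(\xi)|}j\,,\qquad\norm{F(x)-F(\xD)}<\frac{|a(\xi)|^2}j\,.
\]
This set is open in $L^2(0,1)$, and every element of $\bigcap_jG_j$ admits sign flips. It remains to prove density.

In $H^s(0,1)$, take $u$ from the dense subspace $C^\infty[0,1]$. Then $\hat u(\xi)=O(1/|\xi|)$, so $\eta_N(u)=O(1/N)$, while $\norm{\chi_N}_{H^s}=O(N^s)$. With $\eps=N^{-(1+s)/2}$, the functions $u+\eps\chi_N$ tend to $u$ in $H^s$. By \eqref{flip2} they lie in $G_j$ for large $N$.

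In the other two spaces, the non-zero $u\in C_c^\infty(0,1)$ are dense. For such $u$, the positive number $\eta_N(u)$ decays faster than every power of $N$, and the same argument works with $\eps=\eta_N(u)^{1/2}$.
\end{proof}

Call $\xD\neq0$ \emph{attracting} for one of the two methods if, for some step size satisfying \eqref{step}, the exact-data iterates converge weakly to $\xD$ from every initial guess in some $L^2$ neighbourhood of $\xD$.

\begin{corollary}\label{cor_threshold}
For Landweber iteration, and for Nesterov's method with $\alpha\ge7$, the set of attracting solutions in $H^s(0,1)$ is meagre if $0\le s<1$ and contains an open dense set if $s\ge1$.
\end{corollary}
\begin{proof}
The first part follows from Theorem~\ref{thm_trap} and Proposition~\ref{prop_generic}. For $s\ge1$, Assumption~\ref{ass} holds outside a proper closed subspace of $H^s(0,1)$, and Theorem~\ref{thm_conv} applies.
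\end{proof}

\begin{remark}
Proposition~\ref{prop_generic} also shows that the boundary condition in Assumption~\ref{ass} cannot be dropped, even for infinitely smooth solutions. We do not claim that the constants $\sqrt7$ and $\alpha\ge7$ are optimal, and the commonly used value $\alpha=3$ remains open for boundary values of comparable size. Our proofs use the data on all of $(0,2)$, and Lemma~\ref{lem_noescape} does not cover the projected iteration of \cite{HR}.
\end{remark}

\end{document}
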